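# Training the FDR-SVM in $\tilde O(\epsilon^{-2/3})$ Rounds via a Learned Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of communication rounds needed to train the Federated Distributionally Robust Support Vector Machine (FDR-SVM). Its subgradient algorithm is known to reach accuracy $\epsilon$ in $O(\epsilon^{-2})$ rounds. Under the same assumptions, we solve the unmodified problem in $\tilde O((R/\epsilon)^{2/3})$ rounds, where $R$ is an explicit bound on the $\ell_1$-norm of a minimizer. This count is independent of the numbers of samples and clients, and polylogarithmic in the number of features. Each client reply is one affine function, computed in nearly linear time. If clients may only solve their exact worst-case problem, $\tilde O(R/\epsilon)$ rounds suffice. Both results rest on a level method whose centers move little in a data-dependent seminorm that the server learns from the replies. We also show that the exponent $2/3$ is optimal for deterministic methods that access the data through matrix-vector products.

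## 1 Introduction

Plants that run the same machinery could diagnose faults better by pooling their sensor records, but they rarely agree to release them. The records are also noisy, sometimes mislabeled, and often high-dimensional. Ibrahim et al. (2025) proposed the FDR-SVM for this situation. Each client surrounds its empirical distribution with a Wasserstein ball, and a server minimizes the worst-case hinge risk over the resulting Mixture of Wasserstein Balls (MoWB).

A training round waits for every client, so the number of rounds is a central cost. The main guarantee of Ibrahim et al. (their Theorems 1 and 2) concerns a subgradient method, SM. It takes $O(\epsilon^{-2})$ rounds, and a client with $N_g$ samples and $P$ features spends $\tilde O(N_g^{3.5}P^{3.5})$ time in each. Their second algorithm takes $O(\epsilon^{-1})$ rounds, but its guarantee is for a modified objective.

**Contributions.** Our results are as follows.

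1. We lift the problem to a simplex and show that all its subgradients lie in one ellipsoid whose matrix has a bounded diagonal. In the setting of SM, the lifting also reduces the client's time per round to $\tilde O(N_gP)$.
2. We construct a selector for nested convex sets that learns this ellipsoid as it runs.
3. We prove round bounds of $\tilde O(R/\epsilon)$ with exact replies and $\tilde O((R/\epsilon)^{2/3})$ with smoothed replies. The latter is the main theorem.
4. We prove a lower bound that matches the main theorem up to logarithms in the matrix-vector model.

The table compares these results with what earlier methods give for this problem. All messages have $O(P)$ entries, and $\tilde O$ hides logarithms of $P$, $R$ and $1/\epsilon$.

| Method | Client reply | Rounds |
|---|---|---|
| SM | subgradient | $O(\epsilon^{-2})$, instance-dependent constant |
| Mirror descent | subgradient | $\tilde O(R^2/\epsilon^2)$ |
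| Cutting planes | subgradient | $\tilde O(P)$ |
| Steiner-point level method | subgradient | $\tilde O(\sqrt P\,R/\epsilon)$ |
| **Theorem 1** | lifted subgradient | $\tilde O(R/\epsilon)$ |
| ADMM | proximal point | $O(1/\epsilon)$, instance-dependent constant |
| Nesterov smoothing | smoothed gradient | $\tilde O(R/\epsilon)$ |
| Accelerated Steiner-point method | smoothed gradient | $\tilde O(P^{1/3}(R/\epsilon)^{2/3})$ |
| **Theorem 2** | smoothed gradient | $\tilde O((R/\epsilon)^{2/3})$ |

Cutting planes remain preferable when $P\ll(R/\epsilon)^{2/3}$.

## 2 Background and Prior Work

**Distributionally Robust Federated Learning.** Finite reformulations of Wasserstein worst-case risks are due to Mohajerin Esfahani and Kuhn (2018) and Shafieezadeh-Abadeh et al. (2019). Chen et al. (2026) study oracle-based methods for such problems. Following the FDR-SVM, Hernandez et al. (2026) treat multiclass losses under differential privacy. Liu et al. (2026) allow uncertain mixture weights and partial participation, and obtain a $T^{-3/8}$ rate for a penalized problem. Consensus ADMM has two blocks (Boyd et al., 2011), so the $O(1/T)$ rate of He and Yuan (2012) already applies to it without added strong convexity.

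**First-Order Complexity.** The classical rows of the table follow from Nemirovski and Yudin (1983), Vaidya (1996) and Nesterov (2005). Karmarkar et al. (2026) solve matrix games over simplices and Euclidean balls with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching a lower bound of Kornowski and Shamir (2024). Their theorems do not cover the FDR-SVM adversary, who chooses one distribution per sample under transport budgets. Their oracle also exchanges vectors indexed by the samples.

**Stable Centers.** The closest work concerns optimization over the $\ell_1$-ball under Euclidean regularity. Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) obtain the rate $\tilde O(1/T)$ for Lipschitz functions. Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtain $\tilde O(1/T^3)$ for smooth functions. The Euclidean Lipschitz constant of the FDR-SVM can be of order $\sqrt P$, which explains their rows in the table.

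From this line of work we take the use of slowly moving, Gaussian-averaged centers inside a level method. These centers go back to the Steiner point analysis of Bubeck et al. (2020), and the accelerated level step is that of Lan (2015). Our matrix square root is modeled on AdaGrad (Duchi et al., 2011), and learning from failed steps also appears in Karmarkar et al. (2026). What we add is the lifting, and a selector that works for an unknown seminorm with only logarithmic dependence on the dimension.

## 3 Problem Setting

Client $g\in[G]$ holds $N_g$ samples $\hat\xi_n=(\hat x_n,\hat y_n)$ in $\Xi=\mathcal X\times\{\pm1\}$. We suppress the client index on samples. Transport costs are
$$\operatorname{cost}(\xi,\xi')=\|x-x'\|_p+\kappa\mathbb 1\{y\ne y'\},\qquad \kappa>0.$$
Let $\mathcal A_g$ be the type-1 Wasserstein ball of radius $\varepsilon_g\ge0$ around the client's empirical distribution. For weights $\alpha_g\ge 0$ that sum to one, the FDR-SVM minimizes
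$$f(w)=\sum_{g=1}^G\alpha_gf_g(w),\qquad f_g(w)=\sup_{\mathbb Q\in\mathcal A_g}\mathbb E^{\mathbb Q}\big[\max\{0,1-y\,w^\top x\}\big].\tag{1}$$

**Assumption 1 (Synchronous Rounds).** In each round the server broadcasts one vector and every client replies.

**Assumption 2 (Features and Cost).** All $\hat x_n$ lie in $[0,1]^P$, and one of the following holds.

- (a) $p=\infty$ and $\mathcal X=[0,1]^P$.
- (b) $1\le p\le2$, $\mathcal X$ is $[0,1]^P$ or $\mathbb R^P$, and every $\varepsilon_g\le1$.

Both assumptions are in force throughout. Case (a) is the setting of Theorem 2 of Ibrahim et al. Case (b) includes the norm used in their Theorem 4.

Fix $R\ge1$ and $\epsilon\in(0,1]$, and let $f_R^*=\min_{\|w\|_1\le R}f(w)$. An *$\epsilon$-solution* is a vector $w$ with $f(w)\le f_R^*+\epsilon$. In case (a) the server can choose $R$ so that $f^*_R$ is the global minimum.

**Proposition 1 (Norm of a Minimizer).** In case (a), suppose that $\bar\varepsilon=\sum_g\alpha_g\min\{1,\varepsilon_g/(1+\kappa)\}$ is positive. Then $f$ has a minimizer, and every minimizer satisfies $\|w\|_1\le2/\bar\varepsilon$.

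*Proof.* See Appendix B.2.1.

## 4 Lifted MoWB Problem

### 4.1 Lifted Representation

Let $d=2P+1$ and let $\mathcal S$ be the probability simplex in $\mathbb R^d$. Write $u=(u^1,u^2,u^0)$ with $u^1,u^2\in\mathbb R^P$. Define
$$w(u)=R(u^1-u^2),\qquad \operatorname{lift}(w)=(w_+,\,w_-,\,R-\|w\|_1)/R,$$
where $w_\pm$ are the positive and negative parts of $w$.

Call sub-probability measures $\sigma_1,\dots,\sigma_{N_g}$ on $\Xi$ *admissible* if $N_g^{-1}\sum_n\int\operatorname{cost}(\xi,\hat\xi_n)\,d\sigma_n\le\varepsilon_g$. Lemma 1 shows that
$$f_g(w)=\sup_{\sigma\text{ admissible}}\frac1{N_g}\sum_n\int(1-y\,w^\top x)\,d\sigma_n.\tag{2}$$
We replace these measures by finite-dimensional plans. A plan $\pi$ has an affine payoff $\phi_\pi(u)$ with slope $a(\pi)$, and a regularizer $H_g(\pi)$.

**Definition 1 (Plans).** In case (a), define coordinatewise $x_n^\uparrow(t)=\min\{\hat x_n+t,1\}$ and $x_n^\downarrow(t)=\max\{\hat x_n-t,0\}$. Put
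$$e_{n,+1}(t)=(-x_n^\downarrow(t),x_n^\uparrow(t),0),\qquad e_{n,-1}(t)=(x_n^\uparrow(t),-x_n^\downarrow(t),0).$$
A *move* of sample $n$ is a pair $(y,t)$ with $y=\pm1$ and $t\in\mathcal T_n=\{0\}\cup\{\hat x_{nj},1-\hat x_{nj}:j\in[P]\}$. It costs $t+\kappa\mathbb 1\{y\ne\hat y_n\}$ and pays $1+R\langle e_{n,y}(t),u\rangle$. There is also a null move, with zero cost and zero payoff.

A plan assigns each sample a distribution $\pi_n$ over its at most $4P+3$ moves, with average expected cost at most $\varepsilon_g$. Its payoff $\phi_\pi$ is the average expected payoff, and $H_g(\pi)$ is the average Shannon entropy of the $\pi_n$.

In case (b), an admissible $\sigma$ yields a triple $\pi=(c,\theta,q)$ given by
$$c=\frac1{N_g}\sum_n\sigma_n(\Xi),\qquad\theta_n=\int y\,d\sigma_n,\qquad q=\frac1{N_g}\sum_n\int y(x-\hat x_n)\,d\sigma_n .$$
Plans are these triples and their limits. We set
$$\phi_\pi(u)=c-\Big\langle w(u),\frac1{N_g}\sum_n\theta_n\hat x_n+q\Big\rangle,\qquad |\pi|^2=\frac1{N_g}\sum_n\theta_n^2+\|q\|_2^2,\qquad H_g(\pi)=1-\tfrac12|\pi|^2 .$$

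In both cases the plans form a compact convex set, $\phi_\pi$ is affine in $\pi$, and $H_g$ is concave. Let
$$F_g(u)=\max_\pi\phi_\pi(u),\qquad J_g(\pi,\pi')=H_g\big(\tfrac{\pi+\pi'}2\big)-\tfrac12H_g(\pi)-\tfrac12H_g(\pi').$$
For a matrix $\Sigma\succeq0$, write $\|z\|_\Sigma^2=z^\top\Sigma z$.

**Proposition 2 (Hidden Ellipsoid).** We have $0\le H_g\le\log(4P+3)$. Moreover, there is a matrix $\Sigma_g\succeq0$ with diagonal entries at most 1 such that the following hold for all plans $\pi,\pi'$, all $u\in\mathcal S$, all $z\in\mathbb R^d$ and all $\|w\|_1\le R$.

- (i) $F_g(\operatorname{lift}(w))=f_g(w)$ and $\phi_\pi(u)\ge\phi_\pi(\operatorname{lift}(w(u)))$.
- (ii) $|\langle a(\pi),z\rangle|\le2R\|z\|_{\Sigma_g}$.
- (iii) $\langle a(\pi)-a(\pi'),z\rangle^2\le32R^2J_g(\pi,\pi')\|z\|^2_{\Sigma_g}$.

*Proof.* See Appendix B.2.2.

Put $F=\sum_g\alpha_gF_g$. By (i), $F(u)\ge f(w(u))$ on $\mathcal S$ and $\min_{\mathcal S}F=f_R^*$. Put also
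$$\Sigma=\sum_g\alpha_g\Sigma_g,\qquad\mathcal E=\{v:|\langle v,z\rangle|\le\|z\|_\Sigma\text{ for all }z\}.$$
The matrix $\Sigma$ depends on the private data. It appears only in the analysis.

### 4.2 Client Replies

For $\mu\in[0,1]$, let $F_g^\mu(u)=\max_\pi\{\phi_\pi(u)+\mu H_g(\pi)\}$ and $F^\mu=\sum_g\alpha_gF_g^\mu$. A *$(\mu,\tau)$-reply* at $u$ is an affine function $\varphi_g=\phi_\pi+\mu H_g(\pi)$ with $\varphi_g(u)\ge F_g^\mu(u)-\tau$. It is described by $2P+1$ numbers. The server uses only the aggregate $\varphi=\sum_g\alpha_g\varphi_g$, which satisfies
$$\varphi\le F^\mu\text{ everywhere},\qquad\varphi(u)\ge F^\mu(u)-\tau.\tag{3}$$

A $(0,0)$-reply is called *exact*. An exact reply at $\operatorname{lift}(w)$ solves the same worst-case problem as an SM client. In case (b) it amounts to the SM subgradient and the value $f_g(w)$. In case (a) it contains two $P$-vectors instead of one.

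**Proposition 3 (Client Time).** In case (a), after $O(N_gP\log(2P))$ operations of preprocessing, an exact reply takes $O(N_gP)$ operations. For $\mu,\tau,\varepsilon_g>0$, a $(\mu,\tau)$-reply takes $O\big(N_gP\log(2+\frac{(1+\kappa)PR}{\varepsilon_g\tau})\big)$ operations, counting $\exp$ and $\log$ at unit cost. If $\varepsilon_g=0$, the logarithm can be omitted.

*Proof.* See Appendix B.2.3.

## 5 Solution Algorithms

Both algorithms cut down a polytope $K\subseteq\mathcal S$ and choose their queries from a center of $K$. We describe the center first.

### 5.1 Learned-Ellipsoid Selector

Let $\mathsf H$ denote Shannon entropy. Define
$$\Psi_K(z)=\max_{u\in K}\{\langle z,u\rangle+\mathsf H(u)\},$$
and let $u_K(z)=\nabla\Psi_K(z)$ be the unique maximizer.

The selector has a parameter $\delta\in(0,1]$, and we put $\eta=\min\{\delta,1/d\}$. Its state consists of $K$, a vector $b$ of nonnegative integer prices, and matrices $C,M\succeq0$. The state determines
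$$D=\operatorname{diag}(2^{b_i}/d),\qquad A=D^{-1/2}\big(\delta^2I+D^{1/2}MD^{1/2}\big)^{1/2}D^{-1/2},\qquad m^\circ=\mathbb E\,u_K(Z-b),$$
where $Z\sim\mathcal N(0,C)$. The *center* is any $m\in K$ with $\|m-m^\circ\|_1\le\eta/4$. It is recomputed whenever the state changes. Taking $m=m^\circ$ makes all our algorithms deterministic.

> **Algorithm 1: Selector.** Start with $K=\mathcal S$, $b=0$ and $C=M=0$.
>
> **Balance.** While some $m_i>\frac32D_{ii}$, increase that $b_i$ by 1.
>
> **Cut$(\varphi,\gamma)$.** Replace $K$ by $K\cap\{\varphi\le\gamma\}$. If this set is empty, report so. Otherwise Balance.
>
> **Learn$(v)$.** While $v^\top A^{-1}v>36$:
> 1. Add $\nu vv^\top$ to $M$, where $\nu=\eta/(v^\top A^{-1}v)$.
> 2. Add the resulting change of $A$ to $C$.
> 3. Balance.

The Gaussian noise stabilizes the center in the directions learned so far. The prices keep $D$ above the center while the trace of $D$ stays logarithmic.

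If a Cut moves the center from $m$ to $m'$, a *certificate* for that Cut is a vector $v\in\mathcal E$ with $|\langle v,m-m'\rangle|\ge\delta$.

**Proposition 4 (Few Certificates).** Let $\Sigma\succeq0$ be any matrix with diagonal entries at most 1. Suppose Learn is called only directly after a Cut, with a certificate for that Cut. Then, however many Cuts are made, Learn is called $O(\delta^{-1}\log^{3/2}(d/\delta))$ times. The loops in Balance and Learn run $O((d+\delta^{-1})\log d)$ times in total.

*Proof.* See Appendix B.2.4.

### 5.2 Level Algorithm (LM)

Both algorithms maintain a point $\bar u$ and numbers $\underline F,\overline F$ such that
$$\underline F\le\min_{\mathcal S}F^\mu\le F^\mu(\bar u)\le\overline F.\tag{4}$$
They work in stages. A stage fixes the gap $\Delta=\overline F-\underline F$ and the level $\gamma=\underline F+\Delta/2$, and starts a fresh selector.

> **Algorithm 2: LM.** Set $\mu=0$, $\bar u=\operatorname{lift}(0)$, $\underline F=0$ and $\overline F=1$. While $\overline F-\underline F>\epsilon$, run a stage with $\delta=\Delta/(8R)$, repeating these steps:
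> 1. Broadcast $w(m)$ and collect an exact reply $\varphi$ at $u=\operatorname{lift}(w(m))$.
> 2. If $\varphi(u)\le\gamma+\Delta/4$, set $\bar u=u$ and $\overline F=\gamma+\Delta/4$, and end the stage.
> 3. Cut$(\varphi,\gamma)$. If $K$ is empty, set $\underline F=\gamma$ and end the stage.
> 4. Learn$(\nabla\varphi/(2R))$.
>
> Output $w(\bar u)$.

**Convergence.** Each round that does not end its stage produces a certificate. From now on let $\Lambda=\log(8PR/\epsilon)$.

**Theorem 1 (LM Convergence).** LM returns an $\epsilon$-solution after $O\big((R/\epsilon)\Lambda^{3/2}\big)$ rounds.

*Proof.* See Appendix B.2.5.

### 5.3 Accelerated Level Algorithm (ALM)

> **Algorithm 3: ALM.** Set $\mu=\epsilon/(2\log(4P+3))$, $L=24R^2/\mu$, $\bar u=\operatorname{lift}(0)$, $\underline F=0$ and $\overline F=2$. While $\overline F-\underline F>\epsilon/2$, run a stage with $\delta=(\Delta/(16L))^{1/3}$ and $\tau=\delta\Delta/32$, repeating these steps:
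> 1. Collect a $(\mu,\tau)$-reply $\varphi$ at $u=(1-\delta)\bar u+\delta m$.
> 2. Cut$(\varphi,\gamma)$. If $K$ is empty, set $\underline F=\gamma$ and end the stage. Otherwise let $m'$ be the new center.
> 3. Collect a $(\mu,\tau)$-reply $\varphi'$ at $u'=(1-\delta)\bar u+\delta m'$. Put $r=\nabla\varphi'-\nabla\varphi$ and $\chi=\langle r,u'-u\rangle$.
> 4. If $\chi\le2\tau$, *accept* by setting $\bar u=u'$. Otherwise Learn$(r/\sqrt{L\chi})$.
> 5. After $\lceil2/\delta\rceil$ acceptances in this stage, set $\overline F=\gamma+\Delta/4$ and end the stage.
>
> Output $w(\bar u)$.

**Convergence.** An accepted step moves the objective toward the level, and a rejected step produces a certificate. The value of $\delta$ balances the numbers of the two kinds of step.

**Theorem 2 (ALM Convergence).** ALM returns an $\epsilon$-solution after
$$O\big((R/\epsilon)^{2/3}\Lambda^{11/6}\big)$$
rounds, with an absolute implied constant. In particular, in case (a) with $\bar\varepsilon>0$, it minimizes (1) over all of $\mathbb R^P$ to accuracy $\epsilon$ in $\tilde O((\bar\varepsilon\epsilon)^{-2/3})$ rounds.

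*Proof.* See Appendix B.2.6.

**Theorem 3 (Time Complexity).** In case (a), let $N_{g^*}=\max_gN_g$ and let the clients work in parallel. Up to logarithmic factors, replies and aggregation take total time $(R/\epsilon)(N_{g^*}+G)P$ in LM and $(R/\epsilon)^{2/3}(N_{g^*}+G)P$ in ALM.

In both cases of Assumption 2, the selector can be implemented with failure probability at most $\beta$ using $\operatorname{poly}(P,R/\epsilon,\log(1/\beta))$ subproblems. Each is a Gaussian draw, a $d\times d$ matrix computation, a linear feasibility test, or an approximate evaluation of $u_K$. Their number and size do not depend on $G$ or the $N_g$.

*Proof.* See Appendix B.2.7.

## 6 Lower Bound

Suppose $G=1$ and $\varepsilon_1=0$, and let $X$ be the feature matrix. In case (a), only the null move and the move $(\hat y_n,0)$ are then available. A reply therefore needs one product with $X$ and one with $X^\top$. The next theorem shows that, among deterministic methods with this access, the dependence on $\epsilon$ in Theorem 2 is optimal up to logarithms. The proof adapts the construction of Kornowski and Shamir (2024) to the average hinge loss.

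**Theorem 4 (Lower Bound).** Consider a deterministic method that knows the labels and makes $T\ge1$ adaptive queries $(w,\theta)\mapsto(Xw,X^\top\theta)$. Let $k=T+1$. There is an instance with $G=1$, $\varepsilon_1=0$, $P=4k$ and $N_1=12k$ that has a global minimizer of $\ell_1$-norm at most 4, and on which the output $\hat w$ satisfies
$$f(\hat w)-\min f\ge\frac1{550\,k^{3/2}\log(4k)}.$$

*Proof.* See Appendix B.2.8.

## 7 Conclusions

The FDR-SVM can be trained in $\tilde O((R/\epsilon)^{2/3})$ rounds with gradient-sized messages, nearly linear client time in case (a), and no change to the problem being solved.

The results have several limits. The server's work is a large polynomial, and we report no experiments. The lower bound covers deterministic matrix-vector methods at radius zero, and does not cover arbitrary protocols. We do not know whether $R/\epsilon$ is optimal for exact replies. In case (b) a valid $R$ may grow with $P$, and transport norms with $2<p<\infty$ are not treated.

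## Appendix A: Additional Background

Logarithms are natural. We use the following standard facts.

- **Projection inequality** (Csiszár, 1975). If $u$ minimizes $\mathrm{KL}(\cdot\|s)$ over a closed convex set $K\subseteq\mathcal S$, then $\mathrm{KL}(u'\|s)\ge\mathrm{KL}(u'\|u)+\mathrm{KL}(u\|s)$ for all $u'\in K$.
- **Entropy.** KL is jointly convex, and $\mathrm{KL}(u'\|u)\ge\sum_i(\sqrt{u_i'}-\sqrt{u_i})^2$. By Pinsker's inequality, $\mathsf H$ is 1-strongly concave in $\|\cdot\|_1$.
- **Matrices.** The square root is operator monotone. The map $Y\mapsto\operatorname{tr}Y^{1/2}$ is concave, with gradient $\frac12Y^{-1/2}$ at $Y\succ0$.
- **Knapsack** (Dyer, 1984; Zemel, 1984). A linear function over a product of simplices, subject to one further linear inequality, can be maximized in time linear in the number of variables.

## Appendix B: Proofs and Supplementary Theoretical Results

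### B.1 Preliminary Lemmas

**Lemma 1.** Equation (2) holds.

*Proof.* Given $\mathbb Q\in\mathcal A_g$, take an optimal coupling with the empirical distribution. Restrict its $N_g$ conditional laws to $\{1-yw^\top x>0\}$. This gives an admissible $\sigma$ whose value equals the risk under $\mathbb Q$.

Conversely, given an admissible $\sigma$, place the missing mass of each $\sigma_n$ at $\hat\xi_n$ and average over $n$. The result lies in $\mathcal A_g$. Its risk is at least the value of $\sigma$, because the hinge loss dominates both $0$ and $1-yw^\top x$. ∎

**Lemma 2.** Let $u=u_K(z)$. For all $u'\in K$ and $z'\in\mathbb R^d$,
$$\langle z,u'\rangle+\mathsf H(u')\le\Psi_K(z)-\mathrm{KL}(u'\|u),\tag{5}$$
$$\Psi_K(z+z')\le\Psi_K(z)+\log\sum_iu_ie^{z_i'}.\tag{6}$$

*Proof.* Up to a constant, $\langle z,u'\rangle+\mathsf H(u')$ equals $-\mathrm{KL}(u'\|s)$, where $s_i\propto e^{z_i}$. So (5) is the projection inequality. For (6), add $\langle z',u'\rangle$ to both sides of (5) and use $\langle z',u'\rangle-\mathrm{KL}(u'\|u)\le\log\sum_iu_ie^{z_i'}$. ∎

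**Lemma 3.** Let $V=\operatorname{tr}\big[(\delta^2I+D^{1/2}MD^{1/2})^{1/2}-\delta I\big]$.

- (a) If $D$ increases with $M$ fixed, then $A-\delta D^{-1}$ and $A$ do not increase in the semidefinite order, and $V$ does not decrease.
- (b) Suppose $\nu vv^\top$ is added to $M$, where $\nu\,v^\top A^{-1}v=\eta$. The new values $A_+,V_+$ satisfy
$$A\preceq A_+\preceq(1+\eta/\delta)^{1/2}A,\qquad\eta/3\le V_+-V=\operatorname{tr}\big(D(A_+-A)\big)\le\eta/2.$$
- (c) If $M=\sum_j\nu_jv_jv_j^\top$ with $\nu_j\ge0$ and $v_j\in\mathcal E$, then $V^2\le\operatorname{tr}D\cdot\sum_j\nu_j$.

*Proof.* (a) For $t\ge0$,
$$\sqrt{\delta^2+t}-\delta=\frac2\pi\int_0^\infty\frac{s^2}{s^2+\delta^2}\cdot\frac t{s^2+\delta^2+t}\,ds .$$
For $M\succ0$ this gives
$$A-\delta D^{-1}=\frac2\pi\int_0^\infty\frac{s^2}{s^2+\delta^2}\big(D+(s^2+\delta^2)M^{-1}\big)^{-1}ds,$$
which is nonincreasing in $D$. Singular $M$ follow by continuity. Since $\delta D^{-1}$ is also nonincreasing, so is $A$. Finally, $D^{1/2}MD^{1/2}$ has the same eigenvalues as $M^{1/2}DM^{1/2}$, and these are nondecreasing in $D$.

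(b) Put $B=D^{1/2}AD^{1/2}\succeq\delta I$ and $\tilde v=D^{1/2}v$. Then $\nu\tilde v^\top B^{-1}\tilde v=\eta$, so
$$\nu\tilde v\tilde v^\top\preceq\eta B\preceq(\eta/\delta)B^2.$$
Hence $B_+=(B^2+\nu\tilde v\tilde v^\top)^{1/2}$ satisfies $B\preceq B_+\preceq(1+\eta/\delta)^{1/2}B\preceq\sqrt2B$. Concavity of the trace of the square root gives
$$\frac\eta{2\sqrt2}\le\frac\nu2\tilde v^\top B_+^{-1}\tilde v\le\operatorname{tr}B_+-\operatorname{tr}B\le\frac\nu2\tilde v^\top B^{-1}\tilde v=\frac\eta2 .$$

(c) Write $v_j=\Sigma^{1/2}s_j$ with $\|s_j\|_2\le1$, and let $E$ have columns $\sqrt{\nu_j}s_j$. Since $\sqrt{\delta^2+t}-\delta\le\sqrt t$, the number $V$ is at most the nuclear norm of $D^{1/2}\Sigma^{1/2}E$. This is at most $\|D^{1/2}\Sigma^{1/2}\|_F\|E\|_F$. Now use $\operatorname{tr}(D\Sigma)\le\operatorname{tr}D$. ∎

**Lemma 4.** Let $\varphi,\varphi'$ be aggregate $(\mu,\tau)$-replies at $u,u'$. Then $\nabla\varphi\in2R\,\mathcal E$. If $\mu>0$, then $r=\nabla\varphi'-\nabla\varphi$ and $\chi=\langle r,u'-u\rangle$ satisfy
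$$\langle r,z\rangle^2\le\frac{8R^2}\mu(\chi+4\tau)\|z\|_\Sigma^2\quad\text{for all }z.$$

*Proof.* The first claim follows from Proposition 2(ii) and $\sum_g\alpha_g\|z\|_{\Sigma_g}\le\|z\|_\Sigma$.

Let $\pi_g,\pi_g'$ be the plans used in the replies, and let $J=\sum_g\alpha_gJ_g(\pi_g,\pi_g')$. The midpoint plans show that $\frac12(\varphi+\varphi')+\mu J\le F^\mu$. Evaluating at $u$ and at $u'$, and using (3), gives
$$\mu J\le\tfrac12(\varphi-\varphi')(u)+\tau,\qquad\mu J\le\tfrac12(\varphi'-\varphi)(u')+\tau .$$
Adding these yields $4\mu J\le\chi+4\tau$. Proposition 2(iii) and the Cauchy–Schwarz inequality give $\langle r,z\rangle^2\le32R^2J\|z\|_\Sigma^2$, which completes the proof. ∎

### B.2 Proofs of Theoretical Results

#### B.2.1 Proof of Proposition 1

Any two points of $\Xi$ are at cost at most $1+\kappa$. So the adversary of client $g$ can send a fraction $\min\{1,\varepsilon_g/(1+\kappa)\}$ of the mass to any one point.

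The indicator vector of $\{j:w_j>0\}$ with label $-1$ has loss $1+\|w_+\|_1$. The indicator vector of $\{j:w_j<0\}$ with label $+1$ has loss $1+\|w_-\|_1$. Hence $f(w)\ge\bar\varepsilon\|w\|_1/2$. Since $f$ is finite and convex with $f(0)=1$, both claims follow. ∎

#### B.2.2 Proof of Proposition 2

*Case (a).* The bound on $H_g$ follows from the number of moves.

Let $u=\operatorname{lift}(w)$. If $\|x-\hat x_n\|_\infty\le t$, then $x_n^\downarrow(t)\le x\le x_n^\uparrow(t)$, and therefore
$$1-yw^\top x\le1+R\langle e_{n,y}(t),u\rangle .$$
Equality holds when $x_j=x_{nj}^\downarrow(t)$ for $yw_j>0$ and $x_j=x_{nj}^\uparrow(t)$ otherwise. The map $e_{n,y}$ is affine between consecutive points of $\mathcal T_n$ and constant after the last one. So any pair $(y,t)$ can be replaced by a mixture of at most two moves, with the same payoff and no greater cost. Identifying missing mass with the null move, (2) gives $F_g(u)=f_g(w)$.

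For general $u\in\mathcal S$, the first two blocks of $u-\operatorname{lift}(w(u))$ both equal $\min\{u^1,u^2\}\ge0$. The first two blocks of $e_{n,y}(t)$ sum to $x_n^\uparrow(t)-x_n^\downarrow(t)\ge0$, and its last entry is zero. This proves (i).

Let $e_n=e_{n,+1}(0)=-e_{n,-1}(0)$, and let a dot denote the derivative in $t$. Define
$$\Sigma_g=\frac1{2N_g}\sum_n\Big(e_ne_n^\top+\sum_{y=\pm1}\int_0^1\dot e_{n,y}(t)\dot e_{n,y}(t)^\top dt\Big).$$
At either coordinate belonging to feature $j$, the two derivatives are $\mathbb 1\{t<\hat x_{nj}\}$ and $\mathbb 1\{t<1-\hat x_{nj}\}$, in some order. Their squares integrate to a total of 1. So the diagonal entries of $\Sigma_g$ are at most 1.

Put $\omega_n=\max_{y,t}|\langle e_{n,y}(t),z\rangle|$. From $e_{n,y}(t)=ye_n+\int_0^t\dot e_{n,y}$ and Cauchy–Schwarz,
$$\frac1{N_g}\sum_n\omega_n^2\le4\|z\|^2_{\Sigma_g}.$$
This gives (ii). Strong concavity of entropy gives $J_g\ge\frac1{8N_g}\sum_n\|\pi_n-\pi_n'\|_1^2$. Therefore
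$$|\langle a(\pi)-a(\pi'),z\rangle|\le\frac R{N_g}\sum_n\|\pi_n-\pi_n'\|_1\,\omega_n\le R\sqrt{8J_g}\cdot2\|z\|_{\Sigma_g},$$
which is (iii).

*Case (b).* Here $\phi_\pi(u)$ depends only on $w(u)$, so (i) is a restatement of (2). We have $|\theta_n|\le1$ and $\|q\|_2\le\|q\|_p\le\varepsilon_g\le1$. Thus $|\pi|^2\le2$ and $0\le H_g\le1$.

With $\bar z=z^1-z^2$, define $\Sigma_g$ by
$$\|z\|_{\Sigma_g}^2=\frac12\Big(\frac1{N_g}\sum_n\langle\hat x_n,\bar z\rangle^2+\|\bar z\|_2^2\Big).$$
Its diagonal entries are at most 1. Cauchy–Schwarz gives $|\langle a(\pi),z\rangle|\le\sqrt2R\,|\pi|\,\|z\|_{\Sigma_g}$, and the same bound holds for differences of plans. Since $J_g=|\pi-\pi'|^2/8$, both (ii) and (iii) follow. ∎

#### B.2.3 Proof of Proposition 3

Sort each $\mathcal T_n$ once. Every nonconstant coordinate of $e_{n,y}(t)$ is a constant plus $\min\{t,t_0\}$ for some $t_0\in\mathcal T_n$. Prefix sums therefore compute all payoffs of one sample in $O(P)$ operations. They also compute that sample's contribution to the slope of a given plan. An exact reply is then one knapsack linear program with $O(N_gP)$ variables.

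Now let $\mu>0$. Write $O(\pi)=\phi_\pi(u)+\mu H_g(\pi)$, and let $c(\pi)$ be the average cost. Drop the budget constraint. For $\lambda\ge0$, the maximizer $\pi^\lambda$ of $O-\lambda c$ gives each move a probability proportional to $\exp((\text{payoff}-\lambda\cdot\text{cost})/\mu)$. It takes $O(N_gP)$ operations to compute. If $\varepsilon_g=0$, use this formula on the zero-cost moves. If $c(\pi^0)\le\varepsilon_g$, use $\pi^0$.

Otherwise, comparison with the null plan shows that $c(\pi^\lambda)\le\varepsilon_g$ at $\lambda=(1+R+\log(4P+3))/\varepsilon_g$. Bisection finds $\lambda_1<\lambda_2\le\lambda_1+\tau/(1+\kappa)$ whose plans have costs $c_1>\varepsilon_g\ge c_2$. Mix the two plans with weights $s$ and $1-s$, chosen so that the cost is exactly $\varepsilon_g$.

For $i=1,2$ we have $O(\pi^{\lambda_i})\ge F_g^\mu(u)+\lambda_i(c_i-\varepsilon_g)$. By concavity, the mixture has value at least
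$$F_g^\mu(u)-(\lambda_2-\lambda_1)\,s\,(c_1-\varepsilon_g)\ge F_g^\mu(u)-\tau,$$
because $c_1\le1+\kappa$. ∎

#### B.2.4 Proof of Proposition 4

We consider only states in which $K$ is nonempty. Call one iteration of Balance a *price step*, and one update of $(M,C)$ a *learning step*. Define the potential
$$\Phi=\mathbb E\,\Psi_K(Z-b).$$

**Step 1: invariants.** We have $D_{ii}\ge1/d$ and $\|m-m^\circ\|_\infty\le1/(4d)$. So $m_i^\circ\le2D_{ii}$ for all $i$, both initially and after each Balance. A price step on coordinate $i$ requires $m_i^\circ>D_{ii}$, hence $2^{b_i}<d$. It follows that $b_i\le1+\log_2d$ at all times.

Next,
$$A\preceq C+\delta D^{-1}.\tag{7}$$
This holds initially with equality. A learning step adds the same matrix to both sides, and a price step preserves (7) by Lemma 3(a).

**Step 2: changes of the potential.** Initially $\Phi=\log d$. At all times $\Phi\ge-1-\log_2d$, because $Z$ is centered and $\mathsf H\ge0$. Shrinking $K$ does not increase $\Phi$.

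By (6), a price step on coordinate $i$ lowers $\Phi$ by at least $(1-e^{-1})m_i^\circ\ge D_{ii}/2$. The same step raises $\operatorname{tr}D$ by $D_{ii}$.

A learning step adds to $C$ a matrix $C'\succeq0$ with $\operatorname{tr}(DC')\le\eta/2$, by Lemma 3(b). In particular $C'_{ii}\le d\eta/2\le1/2$. Apply (6) with $z'\sim\mathcal N(0,C')$ independent of $Z$, and then Jensen's inequality. This shows that $\Phi$ rises by at most
$$\log\sum_im_i^\circ e^{C'_{ii}/2}\le\sum_im_i^\circ C'_{ii}\le2\operatorname{tr}(DC')\le\eta .$$

**Step 3: global bounds.** At any time, let $k$ be the number of learning steps so far. Let $W$ be the total decrease of $\Phi$ caused by shrinking $K$ and by price steps. Step 2 gives
$$W\le1+2.5\log d+k\eta,\qquad\operatorname{tr}D\le1+2W.$$
Every learning step has $\nu<\eta/36$. Lemma 3 therefore gives
$$k\eta/3\le V\le(\operatorname{tr}D\cdot k\eta/36)^{1/2},$$
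so $k\eta\le\operatorname{tr}D/4$. With $\Gamma=6+10\log d$, these three inequalities yield
$$\operatorname{tr}D\le\Gamma,\qquad k\eta\le\Gamma/4,\qquad W\le\Gamma/2,\qquad\operatorname{tr}C\le dk\eta/2\le d\Gamma/8.\tag{8}$$
Together with the bound on the prices, this proves the claim about loop iterations.

**Step 4: calls that begin with $v^\top A^{-1}v>72$.** By Lemma 3, a learning step enlarges $A$ by a factor of at most $(1+\eta/\delta)^{1/2}$, and price steps do not enlarge it. A call that makes $k'$ learning steps before it ends must thus satisfy $(1+\eta/\delta)^{k'/2}>2$. Hence $k'\eta>\delta$. By (8), there are at most $\Gamma/(4\delta)$ such calls.

**Step 5: calls that begin with $v^\top A^{-1}v\le72$.** Suppose the preceding Cut, including its Balance, changed $(K,b,m^\circ)$ to $(K',b',m'^\circ)$. The matrix $C$ did not change. Let $A$ and $D$ denote the values after the Cut, and put $z=m^\circ-m'^\circ$.

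Since $v\in\mathcal E$, we have $\|v\|_\infty\le1$. The certificate therefore gives $|\langle v,z\rangle|\ge\delta/2$. By Cauchy–Schwarz and (7),
$$\delta^2/288\le\|z\|_C^2+\delta\|z\|^2_{D^{-1}}.\tag{9}$$

Let $\psi(Z)=\Psi_K(Z-b)-\Psi_{K'}(Z-b')$. Then $\rho=\mathbb E\psi$ is the contribution of this Cut to $W$. We bound both terms of (9) in terms of $\rho$.

Because $K'\subseteq K$ and $b'\ge b$, inequality (5) gives
$$\psi(Z)\ge\mathrm{KL}\big(u_{K'}(Z-b')\,\|\,u_K(Z-b)\big)\ge0 .$$
By joint convexity, $\rho\ge\mathrm{KL}(m'^\circ\|m^\circ)$. Both exact centers are coordinatewise at most $2D_{ii}$, so
$$\rho\ge\sum_i\frac{z_i^2}{\big(\sqrt{m_i^\circ}+\sqrt{m_i'^\circ}\big)^2}\ge\frac18\|z\|^2_{D^{-1}}.\tag{10}$$

Write $Z=C^{1/2}Y$ with $Y$ standard Gaussian. The function $\psi$ is Lipschitz and $\mathbb E\nabla\psi(Z)=z$. Gaussian integration by parts gives $C^{1/2}z=\mathbb E[Y\psi(Z)]$. So $\|z\|_C=\mathbb E[\zeta\psi(Z)]$, where $\zeta\sim\mathcal N(0,1)$ is the component of $Y$ along a suitable unit vector.

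We have $0\le\psi\le2\|Z\|_\infty+\Gamma/4$, so (8) gives $(\mathbb E\psi^2)^{1/2}\le d\Gamma$. Put $s=2\sqrt{\log(40d\Gamma/\delta)}\ge1$. Using $\mathbb E(\zeta-s)_+^2\le e^{-s^2/2}$,
$$\|z\|_C\le s\rho+\mathbb E[(\zeta-s)_+\psi]\le s\rho+d\Gamma e^{-s^2/4}=s\rho+\delta/40.\tag{11}$$

If $\rho\le\delta/(4000s)$, then (10) and (11) bound the right side of (9) by
$$\delta^2\Big[\big(\tfrac1{4000}+\tfrac1{40}\big)^2+\tfrac8{4000}\Big]<\frac{\delta^2}{288},$$
a contradiction. So each such call is preceded by a Cut that adds more than $\delta/(4000s)$ to $W$. By (8), there are at most $2000s\Gamma/\delta$ such calls. Adding the count from Step 4 proves the proposition. ∎

#### B.2.5 Proof of Theorem 1

Invariant (4) holds initially, since $F\ge0$ and $F(\operatorname{lift}(0))=1$. Step 2 preserves it because $\varphi(u)=F(u)$. By (3), $K$ always contains $\{u\in\mathcal S:F(u)\le\gamma\}$. So an empty $K$ implies $\min F>\gamma$, and step 3 also preserves (4). Each stage multiplies the gap by at most $3/4$.

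Suppose a round reaches step 4, and let $m,m'$ be the centers before and after the Cut. Proposition 2(i) gives $\varphi(m)\ge\varphi(u)>\gamma+\Delta/4$, whereas $\varphi(m')\le\gamma$. By Lemma 4, $v=\nabla\varphi/(2R)$ lies in $\mathcal E$, and
$$\langle v,m-m'\rangle>\Delta/(8R)=\delta .$$
Thus $v$ is a certificate. By Proposition 4, a stage has $O((R/\Delta)\Lambda^{3/2})$ rounds.

The gaps decrease geometrically and exceed $\epsilon$, so $\sum1/\Delta\le4/\epsilon$ over all stages. This gives the round bound. At termination, $f(w(\bar u))\le F(\bar u)\le f_R^*+\epsilon$. ∎

#### B.2.6 Proof of Theorem 2

We have $F\le F^\mu\le F+\epsilon/2$, so (4) holds initially. Also $\delta\le1$ in every stage. As before, an empty $K$ implies $\min F^\mu>\gamma$.

*Accepted steps.* By (3), $\varphi'(u)\le F^\mu(u)\le\varphi(u)+\tau$. Therefore
$$F^\mu(u')\le\varphi'(u')+\tau\le\varphi(u)+\langle\nabla\varphi',u'-u\rangle+2\tau=\varphi(u')+\chi+2\tau .$$
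Next, $\varphi(u')=(1-\delta)\varphi(\bar u)+\delta\varphi(m')\le(1-\delta)F^\mu(\bar u)+\delta\gamma$. In an accepted step, $\chi+2\tau\le4\tau=\delta\Delta/8$. Hence
$$F^\mu(u')-\gamma\le(1-\delta)\big(F^\mu(\bar u)-\gamma\big)+\delta\Delta/8 .$$
The quantity $F^\mu(\bar u)-\gamma$ is at most $\Delta/2$ when the stage begins, and this recursion keeps it so. After $\lceil2/\delta\rceil$ acceptances it is at most $e^{-2}\Delta/2+\Delta/8\le\Delta/4$. So (4) is preserved, and each stage multiplies the gap by at most $3/4$.

*Rejected steps.* Here $\chi>2\tau$, so $\chi+4\tau\le3\chi$. Lemma 4 then shows that $v=r/\sqrt{L\chi}$ lies in $\mathcal E$. Since $u'-u=\delta(m'-m)$,
$$\langle v,m'-m\rangle=\frac1\delta\sqrt{\frac\chi L}\ge\frac1\delta\sqrt{\frac{\delta\Delta}{16L}}=\delta .$$
Thus $v$ is a certificate.

*Counting.* Each iteration uses at most two rounds. By Proposition 4, a stage has $O(\delta^{-1}\Lambda^{3/2})$ iterations. The values $\delta^{-1}=(16L/\Delta)^{1/3}$ grow geometrically, and $\Delta>\epsilon/2$ in every stage. Their sum is therefore
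$$O\big((L/\epsilon)^{1/3}\big)=O\big((R/\epsilon)^{2/3}\Lambda^{1/3}\big),$$
which gives the round bound. At termination,
$$f(w(\bar u))\le F^\mu(\bar u)\le\min F^\mu+\epsilon/2\le f_R^*+\epsilon .$$
The last statement of the theorem follows from Proposition 1 with $R=2/\bar\varepsilon$. ∎

#### B.2.7 Proof of Theorem 3

Aggregation takes $O(GP)$ operations per round. The first claim thus follows from Theorems 1 and 2 and Proposition 3.

By Proposition 4, each stage computes $\operatorname{poly}(P,R/\epsilon)$ centers. To compute one, draw $O(\eta^{-2}(d+\log(1/\beta')))$ independent copies of $Z$. By Hoeffding's inequality and a union bound over the $2^d$ sign vectors, the average of $u_K(Z-b)$ is within $\eta/8$ of $m^\circ$ in $\|\cdot\|_1$ with probability at least $1-\beta'$.

For each copy, it suffices to find a point of $K$ that is $\eta^2/128$-optimal in the problem defining $\Psi_K(Z-b)$. By (5) and Pinsker's inequality, such a point is within $\eta/8$ of the maximizer. The average of these points lies in $K$ and is a valid center. The polytope $K$ has $d$ variables and at most one constraint per round in addition to those of $\mathcal S$. Choose $\beta'$ by a union bound over all center computations. ∎

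#### B.2.8 Proof of Theorem 4

Let $n=4k$, $h=4\sqrt{k\log n}$ and $\beta=1/(h\sqrt{2k})$.

*The instance.* Given an $n\times n$ matrix $B$ with entries in $[-h,h]$ and rows $B_i$, put $a_i=\frac12(B_i/h-\beta\mathbf 1)\in[-1,1]^n$. For each $i$, include two samples $\frac12(\mathbf 1\pm a_i)$ with label $+1$, and one sample $\frac12\mathbf 1$ with label $-1$. One query to $X$ can be answered from one query $(w,\theta)\mapsto(Bw,B^\top\theta)$.

Write $b=\frac12\mathbf 1^\top w$ and $\rho=\frac14(Bw/h-2\beta b\mathbf 1)$. The three losses for index $i$ sum to
$$(1-b-\rho_i)_++(1-b+\rho_i)_++(1+b)_+\ge2+\max\{|b-1|,|\rho_i|\}.$$
Hence
$$3f(w)-2\ge\max\{|b-1|,\ \|\rho\|_1/n\},\tag{12}$$
and $f(w)=2/3$ when $b=1$ and $\rho=0$.

*The adversary.* Given at most $2k$ vectors, consider the polytope of points in $[-1,1]^n$ orthogonal to all of them. Each of its vertices has at least $n/2$ coordinates equal to $\pm1$. To *draw* a vector orthogonal to the given ones, pick such a vertex by a fixed rule and multiply it by a fresh random sign.

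Set $r_1=\mathbf 1$ and $r_{k+1}=0$. On query $(w_t,\theta_t)$, for $t\le T$:

1. Draw $s_t$ orthogonal to $\mathbf 1,s_1,\dots,s_{t-1},w_1,\dots,w_t$.
2. Draw $r_{t+1}$ orthogonal to $r_1,\dots,r_t,\theta_1,\dots,\theta_t$.
3. Answer with the matrix $\sum_{j\le t}(r_j-r_{j+1})s_j^\top$.

Finally, put $w_k=\hat w$ and draw $s_k$ in the same way. By orthogonality, all answers agree with
$$B=\sum_{j=1}^k(r_j-r_{j+1})s_j^\top .$$

Let $\vartheta=\sum_{j\le k}\frac n{2\|r_j\|_2^2}r_j$. In the order $s_1,r_2,s_2,\dots,s_k$, each entry of $B$ is a martingale with $2k-1$ increments bounded by 1. Each entry of $\vartheta$ is $1/2$ plus a martingale with $k-1$ such increments. By Azuma's inequality, any one entry exceeds $h$ in absolute value with probability at most $2n^{-4}$. There are $n^2+n$ entries, so some choice of signs keeps all of them in $[-h,h]$. Fix that choice.

*A minimizer.* Let
$$w^*=\frac2{\sqrt{2k}}\sum_j\frac{s_j}{\|s_j\|_2^2}+\frac2n\mathbf 1 .$$
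The sum has Euclidean norm at most $\sqrt{2k/n}$, so $\|w^*\|_1\le4$. Also $b=1$ and $Bw^*=2h\beta\mathbf 1$ at $w^*$, so $\rho=0$. By (12), $w^*$ is a global minimizer, with value $2/3$.

*The output.* We have $\vartheta^\top B=\frac n2s_k^\top$, $\vartheta^\top\mathbf 1=\frac n2$ and $s_k^\top\hat w=0$. At $\hat w$ this gives $\vartheta^\top\rho=-\beta bn/4$, so $\|\rho\|_1/n\ge\beta|b|/(4h)$. Either $|b|\ge1/2$ or $|b-1|\ge1/2$. In both cases (12) gives
$$f(\hat w)-\frac23\ge\frac\beta{24h}=\frac1{384\sqrt2\,k^{3/2}\log n}\ge\frac1{550\,k^{3/2}\log(4k)}.\qquad∎$$
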